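# On the minimax rate of density estimation under a first-order expansion of the bivariate densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the bivariate densities of a stationary sequence with covariances $r(i)$ equal $f(x)f(y)+r(i)f'(x)f'(y)$ up to a remainder of order $r(i)^\varepsilon$, $\varepsilon>1$. Mielniczuk (1997) showed that the mean integrated squared error (MISE) of a kernel estimator of $f$ then splits into the MISE for independent data and a multiple of the variance of the sample mean. We ask whether either term binds other estimators. Let $r(i)\asymp i^{-\theta}$, $\theta\ne1$, let $f$ have Sobolev smoothness $\beta\ge1$, and assume some moment conditions. If nothing else is assumed, a kernel estimator attains the minimax rate. Under an additional bound on fourth-order cumulants, the minimax rate of the integrated squared error, in probability, is $n^{-\tau}+n^{-2\gamma/(2\gamma+1)}$, where
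$$\tau=\max\{\theta,\min(1-\theta,\theta(\varepsilon-1))\},\qquad \gamma=\max\Big\{\beta,\,1+\frac{2\theta(\varepsilon-1)}{\max(\theta,2\theta-1)}\Big\}.$$
The boundary case $\theta\varepsilon=1$, $\theta<1/2$ is excluded. The same rate holds for MISE if $\theta\ge1/2$ or $\varepsilon\le2$. Thus, under long-range dependence, the exponent $\varepsilon$ is worth $2\varepsilon-1$ derivatives, and for $\theta<1/2$, $\varepsilon>2$ the rate of the sample mean can be beaten.

*Keywords:* Kernel estimator; Long-range dependence; Minimax rate; Instrumental variable

## 1. Introduction

Let $(X_i)$ be a strictly stationary sequence with marginal density $f$, mean $\mu$ and covariance function $r$. The kernel estimator of $f$ is
$$f_n(x)=\frac1n\sum_{i=1}^nK_b(x-X_i),\qquad K_b=b^{-1}K(\cdot/b). \tag{1.1}$$
Write $f_n^0$ for the same estimator computed from independent observations. For moving averages, Hall and Hart (1990) obtained
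$$\mathrm{MISE}(f_n)\sim \mathrm{MISE}(f_n^0)+\mathrm{Var}(\bar X_n)\int f'^2. \tag{1.2}$$
They also gave a lower bound which extends the ceiling imposed by the last term to arbitrary estimators in their model. Following Giraitis et al. (1996), Mielniczuk (1997) wrote the density of $(X_1,X_{1+i})$ as
$$f_i(x,y)=f(x)f(y)+r(i)f'(x)f'(y)+h_i(x,y), \tag{1.3}$$
and derived (1.2) from the assumption that $h_i$ is of order $|r(i)|^\varepsilon$ for some $\varepsilon>1$. The value of $\varepsilon$ does not appear in his conclusion.

In that argument the middle term of (1.3) is a source of error. But it also contains $f'$, about which independent data give no direct information. Integrating (1.3) gives
$$\mathrm{cov}\big(1\{X_1>x\},X_{1+i}\big)=r(i)f(x)+\mathcal O(|r(i)|^\varepsilon). \tag{1.4}$$
So the density is approximately a ratio of two covariances, and these can be estimated without smoothing. How well can $f$ be estimated in the model (1.3) by a method that exploits this?

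We determine the minimax rate when $r(i)\asymp i^{-\theta}$, apart from boundary values of the parameters. Under the bivariate conditions alone nothing can be gained. If fourth-order cumulants are also controlled, each term of (1.2) can be beaten in part of the parameter range. For instance, take $\theta<1$, $\varepsilon=2$ and only one square integrable derivative. The minimax MISE then improves from $n^{-\theta}+n^{-2/3}$ to $n^{-\theta}+n^{-6/7}$. If $\theta<1/2$ and $\theta\varepsilon>1$, the minimax rate in probability is $n^{-(1-\theta)}$, which improves as the dependence gets stronger.

Later work on (1.2) has examined kernel estimators for Gaussian subordinated sequences (Hall et al., 1995; Claeskens and Hall, 2002), linear processes (Wu and Mielniczuk, 2002) and cyclical long memory (Ould Haye and Philippe, 2010). Closest in aim are the root-$n$ density estimators of Schick and Wefelmeyer (2007) and Truquet (2016). They rely on weakly dependent models with independent innovations, which are recovered as residuals. No such structure is available here.

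For Gaussian data, (1.4) is the identity of Stein (1981). Our estimators may also be seen as solving for $f$ in the reduction principle for empirical processes (Dehling and Taqqu, 1989; Ho and Hsing, 1996). The lower bounds use bivariate laws of the type introduced by Sarmanov (1966), realized as latent mixtures (cf. Blier-Wong, 2026).

Section 2 contains the theorems and their proofs. Section 3 gives two corollaries, one on the exact constant and one on estimating the mean.

## 2. Main results

Fix $\theta>0$ with $\theta\neq1$, and fix $\varepsilon>1$, $\beta\ge1$ and $M$. Let $\|\cdot\|$ be the $\mathscr L^2$ norm, and put
$$\rho(i)=(1+|i|)^{-\theta},\qquad v_n=n^{-\min(\theta,1)}.$$
Then $\sum_{|i|\le n}\rho(i)=\mathcal O(nv_n)$. For a finite collection $S$ of times, let $\Delta_1\ge\Delta_2$ be the two largest gaps between consecutive members, a missing gap being counted as $0$. Put $\rho^*(S)=\rho(\Delta_1)\rho(\Delta_2)$. Consider the following conditions.

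**B1.** $EX_1^4\le M$, and the Sobolev norm $\|f\|_{H^\beta}$ is at most $M$.

**B2.** $M^{-1}i^{-\theta}\le r(i)\le Mi^{-\theta}$ for $i\ge1$.

**B3.** $|h_i(x,y)|\le r(i)^\varepsilon g(x)g(y)$ for $i\ge1$, where $g\ge0$ and $\int g^2+\int(1+x^2)g\le M$.

**B4.** For $s\ne s'$, all $u,u'$ and all Borel $\varphi,\chi$ of at most linear growth,
$$|\mathrm{cum}(\varphi(X_s),\chi(X_{s'}),X_u,X_{u'})|\le\rho^*(s,s',u,u')\int|\varphi|g\int|\chi|g .$$

Condition B3 is A2 of Mielniczuk (1997) with a moment condition on $g$, and B4 is a fourth-order analogue of it. Let $\mathscr P_0$ be the class of processes satisfying B1–B3, and $\mathscr P$ the subclass satisfying B4.

For a class $\mathscr C$, let $R_n(\mathscr C)$ be the minimax MISE based on $X_1,\dots,X_n$. For fixed $\alpha\in(0,1/100]$, let $Q_n(\mathscr C)$ be the infimum of those $t$ for which some estimator $\hat f$ satisfies $\sup_{\mathscr C}P(\|\hat f-f\|^2>t)\le\alpha$. Define
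$$\lambda=\max(\theta,2\theta-1),\quad \gamma_0=1+\frac{2\theta(\varepsilon-1)}\lambda,\quad\gamma=\max(\beta,\gamma_0),\quad\tau=\max\{\theta,\min(1-\theta,\theta(\varepsilon-1))\}.$$
In Theorems 1 and 2 we assume that $M$ exceeds a constant depending on $\theta,\varepsilon,\beta$.

**Theorem 1.** *Unless both $\theta\varepsilon=1$ and $\theta<1/2$,*
$$Q_n(\mathscr P)\asymp n^{-\tau}+n^{-2\gamma/(2\gamma+1)}.$$
*If $\theta\ge1/2$ or $\varepsilon\le2$, then $\tau=\theta$ and $R_n(\mathscr P)$ has the same order.*

**Theorem 2.** *We have $Q_n(\mathscr P_0)\asymp R_n(\mathscr P_0)\asymp n^{-\theta}+n^{-2\beta/(2\beta+1)}$, and a kernel estimator attains this rate.*

We now describe the estimators. Given an integer $\ell$, put $J=\lfloor n/\ell\rfloor$ and $n'=J\ell$. Split the first $n'$ observations into $J$ consecutive blocks of length $\ell$, numbered modulo $J$. Let $\mu_k$ be the mean of block $k$, $\bar\mu$ the average of the $\mu_k$, and $S_k(x)$ the fraction of block $k$ that exceeds $x$. For $q\in\{0,2\}$ set
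$$N_q(x)=\frac1J\sum_k(\mu_{k+q}-\bar\mu)S_k(x),\quad D_q=\frac1J\sum_k(\mu_{k+q}-\bar\mu)\mu_k,\quad \tilde f_q=\frac{N_q}{\max(D_q,c_1\ell^{-\theta})},$$
where $c_1=3^{-\theta}/(8M)$. Apart from the truncation, $\tilde f_0(x)$ is the least squares slope of $S_k(x)$ on $\mu_k$, and $\tilde f_2(x)$ is the slope obtained with the instrument $\mu_{k+2}$. With $K$ a bounded symmetric density on $[-1,1]$, we use $\tilde f_2$ to remove the bias of (1.1):
$$\hat f_n=f_n+\tilde f_2-K_b*\tilde f_2 .$$

**Theorem 3.** *There are constants $c_0,C>0$ such that the following hold over $\mathscr P$ whenever $\ell^\theta v_n\le c_0$.*

(a) *For every $b>0$,*
$$E\|\hat f_n-f-(f_n-Ef_n)\|^2\le C\{b^2\ell^{-2\theta(\varepsilon-1)}+b^2\ell^\lambda v_n+b\ell^\lambda/n\}.$$

(b) *If $\theta<1$ and $\theta\varepsilon\ne1$, then for every $t>0$,*
$$P\big(\|\tilde f_0-f\|^2>t\,\ell^{\theta-\min(1,\theta\varepsilon)}\big)\le C/t+C(\ell/n)^\theta .$$

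**Remark 2.1.** (a) Under long-range dependence, $\gamma_0=2\varepsilon-1$. Under short-range dependence the gain persists, and $\gamma_0$ decreases to $\varepsilon$ as $\theta\to\infty$. In the case excluded from Theorem 1, the proof gives bounds that differ by a factor $\log n$.

(b) The inequality $\tau>\theta$ holds exactly when $\theta<1/2$ and $\varepsilon>2$. Gaussian sequences satisfy B3 with $\varepsilon=2$ and no larger exponent, so there is no conflict with the Gaussian case.

(c) The second term of the rate improves only when $\beta<\gamma_0$, that is, for rough densities. The estimators use $\theta$, $\varepsilon$ and $M$, and we do not study adaptation.

**Remark 2.2.** Gaussian sequences satisfying B2 also satisfy B4 for large $M$. Indeed, exponential tilting by $X_u$ and $X_{u'}$ shifts $X_s$ and $X_{s'}$. Differentiating $\mathrm{cov}(\varphi(X_s),\chi(X_{s'}))$ in the tilting parameters bounds the cumulant by a sum of products of three covariances along spanning trees, and Lemma 1 below applies.

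Rough examples exist as well. Let $|f'|\le Cf$ and $f(x)\le Ce^{-|x|}$, and let the $X_s$ be conditionally independent with densities $f-W_sf'$, where $W$ is constructed below. Then $h_i\equiv0$, and B4 holds by Lemma 3.

We write $\lesssim$ for inequality up to a constant that does not depend on $n,\ell,b$ or the process.

**Lemma 1.** *If subsets $B_1,\dots,B_p$ of $S$ cover $S$ and form a connected hypergraph, then $\prod_j\rho^*(B_j)\le\rho^*(S)$.*

**Proof.** A set with points on both sides of a gap of $S$ of length $\Delta$ has $\rho^*\le\rho(\Delta)$. By connectedness, every gap is straddled by some $B_j$. This settles the case of at most one gap, and the case in which the two largest gaps are straddled by different sets. Otherwise a single $B_j$ is the only set straddling either of them. Connectedness forces it to contain a point between the two gaps, and then $\rho^*(B_j)\le\rho^*(S)$. □

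We record some consequences of B1–B3. Since $r(1)>0$, (1.3) shows that $(1+x^2)f'$ is integrable. Hence $\int f'=0$ and $\int xf'=-1$. The function $G=g+|f'|+(1+|x|)f$ has $\|G\|\lesssim1$, because $f$ is bounded. By (1.3), for $s\neq s'$ and any $u$,
$$|\mathrm{cov}(\varphi(X_s),\varphi(X_{s'}))|\lesssim\rho(s-s')\Big(\int|\varphi|G\Big)^2,\qquad|\mathrm{cov}(\varphi(X_s),X_u)|\lesssim\rho(s-u)\int|\varphi|G. \tag{2.1}$$
With Young's inequality, the first bound gives, for any bounded kernel with compact support,
$$\int\mathrm{Var}f_n\lesssim (nb)^{-1}+v_n. \tag{2.2}$$

**Lemma 2.** *Assume B1–B4. Let $(w_{su})$ be a stochastic matrix of order $n'$ with entries at most $1/\ell$, and put $Z_s=\sum_uw_{su}(X_u-\mu)$. Suppose $|\varphi_x(y)|\le1\{|x-y|\le b\}$, and put $\zeta_s(x)=\varphi_x(X_s)-E\varphi_x(X_s)$. Then*
$$\int\mathrm{Var}\Big(\frac1{n'}\sum_s\zeta_s(x)Z_s\Big)dx\lesssim\frac{bv_\ell}n+b^2v_\ell v_n,\qquad \mathrm{Var}\Big(\frac1{n'}\sum_s(X_s-\mu)Z_s\Big)\lesssim v_\ell v_n .$$

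**Proof.** For every integer $j$,
$$\sum_uw_{su}\rho(u-j)\lesssim v_\ell. \tag{2.3}$$
In particular $EZ_s^2\lesssim v_\ell$. Since $\|\zeta_s\|^2\le8b$, the diagonal terms of the first variance contribute $\mathcal O(bv_\ell/n)$.

For $s\ne s'$, expand the covariance of $\zeta_s(X_u-\mu)$ and $\zeta_{s'}(X_{u'}-\mu)$ into a cumulant and two products of covariances. By B4 and (2.1), it is at most a constant times $(\int|\varphi_x|G)^2$ times
$$\rho^*(s,s',u,u')+\rho(s-s')\rho(u-u')+\rho(s-u')\rho(s'-u). \tag{2.4}$$
We have $\Delta_1\ge|s-s'|/3$. Two of the three gaps are at most $\Delta_2$, and one of these involves $u$ or $u'$. Thus
$$\rho^*(s,s',u,u')\lesssim\rho(s-s')\{\rho(u-u')+\rho(u-s)+\rho(u-s')+\rho(u'-s)+\rho(u'-s')\}.$$

Multiply (2.4) by $w_{su}w_{s'u'}$ and sum over all four indices. In each term, apply (2.3) to one of $u,u'$, and then sum the remaining factor $\rho$ over $s$. The total is $\mathcal O(n^2v_\ell v_n)$. Since $\int(\int|\varphi_x|G)^2dx\le4b^2\|G\|^2$, the first claim follows.

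For the second claim, $|\mathrm{cum}(X_s,X_{s'},X_u,X_{u'})|\lesssim\rho^*(s,s',u,u')$ for all indices. This follows from B1 if all four coincide, and from B4 and the symmetry of cumulants otherwise. So the bound (2.4) applies to every term. □

**Proof of Theorem 3.** Take $c_0$ small enough that $J\ge4$. The weights $\mu_{k+q}-\bar\mu$ sum to zero, so
$$D_q=J^{-1}\sum_k(\mu_{k+q}-\mu)(\mu_k-\mu)-(\bar\mu-\mu)^2.$$
All covariances are positive, and for at least half of the $k$ the lags involved are below $3\ell$. Hence, for small $c_0$,
$$ED_q\ge4c_1\ell^{-\theta}-Cv_n\ge2c_1\ell^{-\theta},\qquad \mathrm{Var}D_q\lesssim v_\ell v_n. \tag{2.5}$$
The variance bound comes from Lemma 2 applied to two matrices. One has all entries $1/n'$. The other has $w_{su}=1/\ell$ when $s$ is in some block $k$ and $u$ is in block $k+q$.

(a) Put $T\phi=\phi-K_b*\phi$. The function to be bounded is $T(\tilde f_2-f)$. Let $\varphi_x(y)$ be the value at $x$ of $T$ applied to $1\{y>\cdot\}$. It satisfies the assumption of Lemma 2, and $\int\varphi_xf'=-Tf(x)$. Also $\|Tf\|\le b\|f'\|$.

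Put $e_{su}(x)=\mathrm{cov}(\varphi_x(X_s),X_u)-r(s-u)Tf(x)$. For $s\ne u$, only the remainder $h_{|s-u|}$ in (1.3) contributes to $e_{su}$. Thus $\|e_{su}\|\lesssim b\rho(s-u)^\varepsilon$, and by (2.1) this also holds for $s=u$. Since $w_{su}=0$ for $|s-u|\le\ell$,
$$\|E\,TN_2-(ED_2)Tf\|=\Big\|\frac1{n'}\sum_{s,u}\Big(w_{su}-\frac1{n'}\Big)e_{su}\Big\|\lesssim b(\ell^{-\theta\varepsilon}+v_n).$$

Let $D^+=\max(D_2,c_1\ell^{-\theta})$. By (2.5), $|D^+-ED_2|\le|D_2-ED_2|$. Write
$$D^+T(\tilde f_2-f)=(TN_2-E\,TN_2)+(E\,TN_2-(ED_2)Tf)+(ED_2-D^+)Tf .$$
Lemma 2, applied to the same two matrices, controls the first term. The expected squared norm of the right-hand side is therefore
$$\lesssim bv_\ell/n+b^2v_\ell v_n+b^2\ell^{-2\theta\varepsilon}.$$
Divide by $c_1^2\ell^{-2\theta}$ and use $\ell^{2\theta}v_\ell=\ell^\lambda$.

(b) Define an $\mathscr L^2$-valued function by
$$\Psi(y)(x)=1\{y>x\}-P(X_1>x)-(y-\mu)f(x).$$
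Then $\|\Psi(y)\|\lesssim1+|y|$ and $\int\Psi f=\int\Psi f'=0$. By (1.3), $|E\langle\Psi(X_1),\Psi(X_{1+i})\rangle|\lesssim\rho(i)^\varepsilon$. So the average $\Psi_k$ of $\Psi(X_s)$ over block $k$ satisfies $E\|\Psi_k\|^2\lesssim\ell^{-\min(1,\theta\varepsilon)}$.

Note that $D_0=J^{-1}\sum_k(\mu_k-\bar\mu)^2$. On the event $D_0\ge c_1\ell^{-\theta}$,
$$\tilde f_0-f=\frac1{JD_0}\sum_k(\mu_k-\bar\mu)\Psi_k,\qquad\text{so}\qquad \|\tilde f_0-f\|^2\le\frac{\ell^\theta}{c_1J}\sum_k\|\Psi_k\|^2 .$$
By (2.5), this event fails with probability $\mathcal O(\ell^{2\theta}v_\ell v_n)=\mathcal O((\ell/n)^\theta)$. Markov's inequality completes the proof. □

The lower bounds need processes in $\mathscr P$ with prescribed bivariate densities. Call a bounded, centred, stationary vector process *tame* if every joint cumulant of order 2, 3 or 4 of its coordinates, taken at distinct times, is $\mathcal O(\rho^*)$. When the process depends on $n$, all bounds are to be uniform in $n$.

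**Lemma 3.** (a) *If $\Lambda,\Lambda'$ are independent and tame, then so is the process formed by their coordinates and the products $\Lambda^{(j)}_s\Lambda'^{(k)}_s$.*

(b) *Let $\Lambda$ be tame. Given $\Lambda$, let the $X_s$ be independent with densities $f+\sum_j\Lambda_s^{(j)}e_j$, where $f(x),|e_j(x)|\lesssim e^{-|x|}$. Then B4 holds with $g(x)=C(1+x^2)e^{-|x|}$.*

**Proof.** We use the formula of Leonov and Shiryaev (1959). It states that a joint cumulant of products is a sum, over those partitions of the factors which connect all the products, of the product of the cumulants of the blocks.

In (a), a block that mixes $\Lambda$ and $\Lambda'$ has zero cumulant, and each remaining block involves distinct times. Lemma 1 gives the claim.

For (b), we bound the cumulant of any subcollection of $\varphi(X_s),\chi(X_{s'}),X_u,X_{u'}$ by induction on its size. The bound claimed is $C\rho^*$, multiplied by $\int|\varphi|g$ if $\varphi$ is present and by $\int|\chi|g$ if $\chi$ is present. It is clear for a single variable.

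Multiply together the variables that share a time. The resulting functions carry at most two extra factors $x$, and they are evaluated at distinct times. Their joint cumulant therefore equals that of their conditional means, and it obeys the bound by tameness. In the Leonov–Shiryaev expansion of this cumulant, the one-block term is the cumulant we want. All other terms obey the bound by the induction hypothesis and Lemma 1. □

Our tame processes are built as follows. Attach independent uniform labels and independent fair signs to the integers. Let $\xi^L_s$ be the sign at the site with the smallest label in $[s,s+L)$. This process is symmetric, is independent across gaps of length at least $L$, and has covariance
$$c_L(i)=(L-|i|)_+/(L+|i|).$$
For $L=2n$, it takes a prescribed sign at all of the times $1,\dots,n$ with probability at least $1/6$.

Fix an integer $d>1/\theta$ and take independent processes $\xi^{k^d}$, $k\ge1$. Split the uniformly convergent series
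$$\sum_{k\ge1}k^{-(d\theta+1)/2}\xi^{k^d}=A+B,$$
where $A$ contains the terms with $k^d\le L_*$. The covariance of $A+B$ is positive, and a Riemann sum shows it is asymptotic to a constant times $i^{-\theta}$. Moreover, $r_A(i)=0$ for $|i|\ge L_*$, and $\mathrm{Var}B_s\lesssim L_*^{-\theta}$. Both $A$ and $B$ are tame: odd cumulants vanish, and fourth cumulants are $\lesssim\sum_{k^d>\Delta_1}k^{-2d\theta-2}\lesssim\rho(\Delta_1)^2$.

Let $f_0$ be the logistic density, each of whose derivatives is bounded by a multiple of $f_0$. Below, $\kappa$ and $c$ are small constants depending only on $\theta,\varepsilon,\beta$. They are chosen so that all conditional densities exceed $f_0/2$.

**Proof of Theorem 1.** *Upper bounds.* If $\gamma=\beta$, use $f_n$ with a kernel of order at least $\beta$ and $b=n^{-1/(2\beta+1)}$. Its squared bias is $\mathcal O(b^{2\beta})$, and (2.2) bounds its variance.

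If $\gamma=\gamma_0$, use $\hat f_n$ with
$$m=\min(n^{1/(2\gamma_0+1)},\,c_0^{1/2}v_n^{-1/2}),\qquad b=1/m,\qquad \ell=\lfloor m^{2/\lambda}\rfloor .$$
Then $\ell^\theta v_n\le c_0$. Theorem 3(a) and (2.2) bound the MISE by a constant times $m/n+v_n+m^{-2\gamma_0}$.

In both cases the MISE is $\mathcal O(n^{-\theta}+n^{-2\gamma/(2\gamma+1)})$, which suffices when $\tau=\theta$. If $\tau>\theta$, then $\tau=\min(1,\theta\varepsilon)-\theta$. Apply Theorem 3(b) with $\ell$ a small multiple of $n$, depending on $\alpha$.

Since $R_n\ge\alpha Q_n$, it remains to bound $Q_n$ from below by each of the two terms.

*The second term.* Put $m=\lceil n^{1/(2\gamma+1)}\rceil$ and $\ell=\lceil m^{2/\lambda}\rceil$. We first construct a tame pair $(W,V)$ with $r_W(i)\asymp i^{-\theta}$ and an even cross-covariance $r_{WV}$, such that
$$\mathrm{Var}V_s\lesssim\ell^{-\lambda},\qquad r_{WV}(i)=r_W(i)\ \ (i\ge\ell),\qquad r_V(i)=r_W(i)\ \ (i\ge2\ell^2). \tag{2.6}$$

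For $\theta<1$, take $L_*=\ell$, $W=\kappa(A+B)$ and $V=\kappa B$.

For $\theta>1$, take $L_*=\ell^2$, let the $\eta_s$ be further independent fair signs, and put
$$W=\kappa(\eta+A+B),\qquad V_s=\kappa\Big(B_s+\sum_{|j|\ge\ell}r_A(j)\eta_{s-j}\Big).$$
The identities in (2.6) are immediate, and $\mathrm{Var}V_s\lesssim\ell^{-2\theta}+\ell^{1-2\theta}$. The parts linear in $\eta$ are bounded and symmetric, with covariances $\lesssim\rho*\rho\lesssim\rho$. Their fourth cumulants are $\lesssim\sum_j\prod_{k=1}^4\rho(t_k-j)$. If $t_p$ is the time nearest to $j$, then $|t_k-j|\ge|t_k-t_p|/2$. Lemma 1 and the summability of $\rho$ thus bound this sum by $C\rho^*$, so $(W,V)$ is tame.

Take a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For $\omega\in\{0,1\}^m$ put
$$\delta_\omega(x)=cm^{-\gamma}\sum_{j=0}^{m-1}\omega_j\psi(mx-j).$$
Then $\|\delta_\omega\|_{H^\beta}\lesssim1$ and $|\delta_\omega'|\lesssim m^{1-\gamma}\lesssim\ell^{-\theta(\varepsilon-1)}$. Given $(W,V)$, let the $X_s$ be independent with densities
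$$f_0+\delta_\omega-W_sf_0'-V_s\delta_\omega' .$$
The marginal density is $f=f_0+\delta_\omega$. The conditional mean is $\mu+W_s$, so $r(i)=r_W(i)$ for $i\ge1$, and
$$h_i=(r_{WV}-r_W)(i)\,(f_0'\otimes\delta_\omega'+\delta_\omega'\otimes f_0')+(r_V-r_W)(i)\,\delta_\omega'\otimes\delta_\omega' .$$
By (2.6),
$$|h_i|\lesssim\rho(i)\big[\ell^{-\theta(\varepsilon-1)}1\{i<\ell\}+\ell^{-2\theta(\varepsilon-1)}1\{i<2\ell^2\}\big]f_0\otimes f_0\lesssim\rho(i)^\varepsilon f_0\otimes f_0 .$$
Together with Lemma 3, this shows that the process belongs to $\mathscr P$.

Let $P_\omega$ be the law of the sample. Revealing $(W,V)$ can only increase Kullback–Leibler divergence, so
$$\mathrm{KL}(P_\omega,P_0)\le2nE\int\frac{(\delta_\omega-V_1\delta_\omega')^2}{f_0}\le Cc^2nm^{-2\gamma}(1+m^2\ell^{-\lambda})\le2Cc^2m .$$
By the Varshamov–Gilbert lemma, there are at least $2^{m/8}$ vectors $\omega$ that differ from $0$ and from each other in at least $m/8$ places. The corresponding densities are at squared distance at least a constant times $m^{-2\gamma}$. For small $c$ and large $n$, the Fano-type bound of Tsybakov (2009, Theorem 2.5) applies. It shows that every estimator has squared error at least a constant times $m^{-2\gamma}$, with probability at least $1/2$, under some $P_\omega$.

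*The first term.* We may assume $\theta<1$, since otherwise this term is negligible. Put $a^2=cn^{-\tau}$, $L=2n$ and $W=\kappa(A+B)$. Let $\xi,\xi'$ be copies of $\xi^L$, independent of each other and of $W$. Since $a^2\le n^{-\theta}$, the process $a\xi$ is tame.

We need a tame process $U$, independent of $(W,\xi)$, which vanishes whenever $\xi'_s=-1$ and satisfies
$$|a^2c_L(i)r_W(i)+r_U(i)|\lesssim\rho(i)^\varepsilon,\qquad i\ge1. \tag{2.7}$$
If $\tau\ge\theta(\varepsilon-1)$, take $U=0$. Otherwise $\tau\ge1-\theta$, and we make the left-hand side of (2.7) vanish. For $1\le i<L$, define $q_i\in[0,1)$ by
$$\frac{q_i}{(1-q_i)^2}=\frac{4a^2c_L(i)r_W(i)}{\kappa^2(1+c_L(i))}.$$
Then $\max q_i\lesssim a^2$ and $\sum q_i\le Ca^2n^{1-\theta}\le Cc$. So $\Pi=\prod_i(1-q_i)^4\ge1/4$ for small $c$.

To each edge $(s,s+i)$ attach an independent variable $e_{s,i}$, equal to $\pm1$ with probability $q_i/2$ each and to $0$ otherwise. Put
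$$Y_s=\sin\Big(\frac\pi2\sum_{i=1}^{L-1}(e_{s,i}-e_{s-i,i})\Big),\qquad U_s=\kappa\,\Pi^{-1/2}\,Y_s\,\frac{1+\xi'_s}2 .$$
For $1\le i<L$, the sums defining $Y_s$ and $Y_{s+i}$ share one edge, with opposite signs. The addition formula gives $EY_sY_{s+i}=-\Pi q_i/(1-q_i)^2$. Hence $r_U(i)=-a^2c_L(i)r_W(i)$ for all $i\ge1$.

To check tameness, note that odd cumulants of $U$ vanish, as do fourth cumulants with $\Delta_1\ge L$. Take four distinct times and condition on the edges joining them to one another. The four $Y_s$ become independent, and each has mean zero unless one of these edges at $s$ is nonzero. At least two edges must therefore be nonzero for the product to have nonzero mean. So fourth moments and fourth cumulants are $\mathcal O(a^4)$, which is $\mathcal O(\rho^*)$ when $\Delta_1<L$.

Write $\partial$ for differentiation. For $\sigma=\pm1$, let $f_\sigma=(1+\sigma a\partial)f_0$, and let the $X_s$ be conditionally independent with densities
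$$(1-W_s\partial)(1-a\xi_s\partial)f_\sigma+U_sf_\sigma''=f_\sigma-(W_s+a\xi_s)f_\sigma'+(a\xi_sW_s+U_s)f_\sigma''. \tag{2.8}$$
The two coefficient processes on the right are uncorrelated with each other. Hence, for $i\ge1$,
$$r(i)=r_W(i)+a^2c_L(i)\asymp i^{-\theta},\qquad h_i=(a^2c_Lr_W+r_U)(i)\,f_\sigma''\otimes f_\sigma''.$$
By (2.7) and Lemma 3, both processes belong to $\mathscr P$.

With probability at least $1/36$, we have $\xi_s=\sigma$ and $\xi'_s=-1$ for all $1\le s\le n$. On this event (2.8) equals $(1-W_s\partial)(1-a^2\partial^2)f_0$, which does not depend on $\sigma$. So both laws of the sample dominate $1/36$ times a common probability measure. Since $\|f_1-f_{-1}\|=2a\|f_0'\|$, every estimator errs by at least $a\|f_0'\|$, with probability at least $1/72$, under one of them. □

**Proof of Theorem 2.** The upper bound for the kernel estimator in the preceding proof used only B1–B3. For the lower bounds, let $W=\kappa(A+B)$, let $\xi,\xi'$ be as above, and put $W^*=W(1+\xi')/2$. The covariance of $W^*$ is $r_W(1+c_L)/4\asymp i^{-\theta}$.

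First use the conditional densities $f-W^*_sf'$, where $f=f_0+\delta_\omega$ and $\gamma$ is replaced by $\beta$ in the definitions of $m$ and $\delta_\omega$. Then $h_i\equiv0$. With probability at least $1/6$ the process $W^*$ vanishes on $1,\dots,n$, and the sample is then independent with density $f$. The Fano argument for independent data gives the term $n^{-2\beta/(2\beta+1)}$, with probability at least $1/12$.

For $\theta<1$, next use the densities $f_\sigma-(W_s^*+a\xi_s)f_\sigma'$ with $a^2=cn^{-\theta}$. Again $h_i\equiv0$. On the event used after (2.8), these densities equal $(1-a^2\partial^2)f_0$ for both values of $\sigma$. This gives the term $n^{-\theta}$. □

**Remark 2.3.** Every process in the lower bounds is a function of an i.i.d. sequence, and its covariance is asymptotic to a constant times $i^{-\theta}$. The bounds therefore remain valid for ergodic processes satisfying the hypotheses of Mielniczuk (1997).

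## 3. Corollaries

The first corollary shows that the first term of (1.2) can be removed altogether, although $f$ need have only one derivative and $K$ is nonnegative. For $\varepsilon=2$ it covers all $\theta<6/7$.

**Corollary 1.** *Let a process in $\mathscr P$, with $\beta=1$, have regularly varying covariances, and let $\theta<(4\varepsilon-2)/(4\varepsilon-1)$. Then $b$ and $\ell$ can be chosen so that*
$$\mathrm{MISE}(\hat f_n)\sim\mathrm{Var}(\bar X_n)\int f'^2 .$$

**Proof.** Here $\gamma_0=2\varepsilon-1$. The assumption on $\theta$ allows us to choose $\nu$ with $\theta/(2\gamma_0)<\nu<\min(1-\theta,\theta/2)$. Take $b=n^{-\nu}$ and $\ell^\theta\sim n^{2\nu}/\log n$. The bound in Theorem 3(a) is then $o(n^{-\theta})$, and so is $(nb)^{-1}$.

Theorem 1 of Mielniczuk (1997) assumes regularly varying covariances of index $-\theta\in(-1,0)$, the bound on $h_i$ in B3, and $f'\in\mathscr L^1\cap\mathscr L^2$. It gives
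$$\int\mathrm{Var}f_n=\int\mathrm{Var}f_n^0+(1+o(1))\mathrm{Var}(\bar X_n)\int f'^2 .$$
Since $\int\mathrm{Var}f_n^0=\mathcal O((nb)^{-1})$ and $\mathrm{Var}(\bar X_n)\asymp n^{-\theta}$, the claim follows. □

The second corollary concerns the mean. It shows that for $\theta<1/2$ and $\varepsilon>2$, the rate $n^{-\theta}$ of the sample mean is not optimal.

**Corollary 2.** *Under the assumptions of Theorem 1 with $\theta<1$, the analogue of $Q_n(\mathscr P)$ for the loss $(\hat\mu-\mu)^2$ is of order $n^{-\tau}$. If $\tau>\theta$, this rate is attained by*
$$\hat\mu=\frac{\sum_k(\mu_k-\bar\mu)\nu_k}{2\sum_k(\mu_k-\bar\mu)^2},$$
*where $\nu_k$ is the average of $X_s^2$ over block $k$, and $\ell$ is a sufficiently small multiple of $n$.*

**Proof.** The densities $f_\sigma$ in (2.8) have means $-\sigma a$, which gives the lower bound. If $\tau=\theta$, the sample mean attains it. Otherwise repeat the proof of Theorem 3(b) with the real function $\Psi(y)=\{(y-\mu)^2-r(0)\}/2$. Again $\int\Psi f=\int\Psi f'=0$, while B1 and B3 bound $E\Psi(X_1)^2$ and $\int|\Psi|g$. Finally, $\hat\mu-\mu=(JD_0)^{-1}\sum_k(\mu_k-\bar\mu)\Psi_k$, so the same estimate applies. □
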